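# On the Depth of Matching and Flow in Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how deep a hypergraph neural network must be to solve matching and flow problems. Connectivity becomes shallow once a network has ternary hyperedges or can solve a linear system, and we ask whether the same devices help here. Our main result is that a network of arity 2 needs $\Omega(n^{1/3})$ layers to decide bipartite perfect matching, even if each layer may solve linear systems over the whole graph exactly. The bound extends to the iteration count of every deterministic interior-point method that uses only such solves and treats vertices anonymously. Next, approximating the matching number within $\varepsilon n$ on graphs of all sizes requires depth $\Omega(1/\varepsilon)$ at every arity, which is tight up to the logarithm of the degree. Finally, exact maximum flow requires depth $\Theta(n)$ at every fixed arity. All bounds are unconditional and allow unlimited width and precision.

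## 1 Introduction

Matching and flow are basic problems in combinatorial optimization and common targets for neural algorithmic reasoning. Luo, Mao, Tenenbaum and Kaelbling [1] proposed classifying graph problems by the arity and depth that a hypergraph neural network needs for them. They showed that raising the arity from 2 to 3 lowers the depth of connectivity exponentially. For Max Flow they listed depth $O(n^3)$ at arity 2 as conjecturally optimal, but proved no lower bound.

The usual depth lower bounds show that information must travel far. Such arguments fail against higher arity, which allows pointer jumping. They also fail against global linear operations, such as spectral filters and Laplacian solves. These operations are of particular interest because they drive interior-point methods, whose known iteration bounds for bipartite matching are all polynomial.

This paper shows that a polynomial number of linear solves is necessary when vertices are anonymous. We construct bipartite graphs in which a violation of Hall's condition lies at the end of a chain of $\Theta(n^{1/3})$ levels. Every linear signal cancels exactly at the first unexplored level, so a nonlinear step is needed to advance. Covers of the same graphs give a nearly tight bound for approximate matching at every arity.

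With large capacities we determine the depth of Max Flow at every fixed arity, up to a constant factor. One case remains open: the depth of exact matching at arity 3 and above, as a function of $n$.

## 2 Flow Problems and Hypergraph Neural Networks

A matching instance is a simple bipartite graph $G=(V,E)$ with marked sides, $n$ vertices and $m$ edges. Its matching number is $\nu(G)$. A flow instance is a directed graph with capacities and a marked source and sink.

A *network of arity $B$* keeps a feature $T[\bar u]$ for every tuple $\bar u$ of at most $B$ vertices. Initially this feature records the equalities, marks, edges and capacities on $\bar u$. An *ordinary layer* replaces it by an arbitrary function of:

- the features $T[\bar v]$ of all tuples $\bar v$ obtained from $\bar u$ by deleting and reordering entries;
- the multisets $\{\!\{T[\bar v,v']:v'\in V\}\!\}$, for those $\bar v$ of length less than $B$.

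The output is the last global feature $T[\emptyset]$. This model contains the Neural Logic Machines [2] studied in [1], with any aggregation, width and precision. Our two upper bounds use the absence of a precision limit.

**Definition 2.1 (Solver network).** A *solver network* has arity 2 and may also use *solver layers*. Such a layer chooses a dimension $p$, a vector $Y[\bar u]\in\mathbb R^p$ and a real matrix $C[\bar u]$ for each tuple, the last two as arbitrary functions of $T[\bar u]$. These define a linear operator $K$ by

$$
\begin{aligned}
(KY)[u,v]&=C[u,v]\,\big(Y[u,v],\,Y[v,u],\,Y[u],\,Y[v]\big),\\
(KY)[u]&=C[u]\,\big(Y[u],\,Y[\emptyset],\,\textstyle\sum_vY[u,v]\big),\\
(KY)[\emptyset]&=C[\emptyset]\,\big(Y[\emptyset],\,\textstyle\sum_uY[u]\big).
\end{aligned}
$$

The layer appends the entire sequence $\big((K^jY)[\bar u]\big)_{j\ge0}$ to $T[\bar u]$.

One solver layer simulates any stack of linear layers, using one block of channels for each. If a matrix $L$ and a vector $y$ are read off the features, it gives each vertex $u$ the sequence $(L^jy)(u)$. When $L$ is invertible, this recurrent sequence determines $(L^{-1}y)(u)$. When $L$ is symmetric, it determines $(\phi(L)y)(u)$ for every function $\phi$, including the pseudoinverse.

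**Definition 2.2 (Shield).** Let $G,G'$ have the same vertex set $V$, the same sides, and adjacency matrices $A,A'$. A *shield of length $h$* consists of labelings $\ell_1,\dots,\ell_{h+1}$ of $V$ and subspaces $W_1,\dots,W_h\subseteq\mathbb R^V$. The label $\ell_1$ must determine the side, and for $t\le h$:

- **(S1)** $W_t$ contains $\mathbf 1$ and is closed under multiplication by functions of $\ell_t$;
- **(S2)** $Ag=A'g\in W_t$ for every $g\in W_t$;
- **(S3)** every $g\in W_t$ is a function of $\ell_{t+1}$.

The matching lower bounds rest on the following criterion, proved in Appendix A.

**Theorem 2.1.** If $G$ and $G'$ have a shield of length $2D$, then every solver network of depth $D$ has the same output on them.

## 3 Depth of Bipartite Matching

**Linear Solves.** We begin with the main result.

**Theorem 3.1 (Matching needs many solves).** For every $D\ge1$ there are bipartite graphs $G,G'$ with $n=O(D^3)$ vertices and maximum degree $O(D^2)$ such that

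$$
\nu(G)=\frac n2,\qquad \nu(G')\le\frac n2-\frac{n}{52D},
$$

and every solver network of depth $D$ has the same output on both. There is also such an indistinguishable pair with $O(D^4)$ edges in which exactly one graph has a perfect matching.

Deciding perfect matching therefore needs depth $\Omega(n^{1/3})$, and also $\Omega(m^{1/4})$. Approximation within $\varepsilon n$ needs depth $\Omega(1/\varepsilon)$, already on $O(\varepsilon^{-3})$ vertices.

*Proof sketch.* The graphs consist of $2D$ common levels and a last level on which they differ. Each level is joined heavily to one part of the next. A few of its vertices are also joined to the rest of the later levels. We choose the multiplicities so that every linear signal available at that point reaches all later vertices with the same value. These compensating vertices are too few to repair the violation of Hall's condition in $G'$. Appendices B.1–B.3 give the full proof.

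Call an iterative method *anonymous* if it is deterministic, stores data on vertices, on edges and globally, and starts with no information beyond the graph and its sides. Each iteration performs a constant number of the following steps:

- apply one function at every vertex or edge, using its own data, the global data and, for an edge, the data of its endpoints;
- aggregate data over incident edges or over the whole graph;
- solve any number of weighted Laplacian systems, or other systems of the kind described after Definition 2.1, with coefficients taken from the stored data.

Each step takes $O(1)$ layers of a solver network, which gives the next statement.

**Corollary 3.2 (Iteration lower bound).** Every anonymous method needs $\Omega(n^{1/3})$ iterations to compute the bipartite matching number, even within additive error $cn^{2/3}$ for some constant $c>0$.

This covers log-barrier path following from a uniform starting point, with any step-size or predictor–corrector rule. It also covers Newton's method for matrix scaling and reweighting schemes driven by electrical flows. It does not cover random bits, tie-breaking by vertex names, or leverage scores.

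**Higher Arity.** Long paths force depth $\Omega(1/\varepsilon)$ for approximate matching at arity 2. At arity 3 they force only $\Omega(\log(1/\varepsilon))$. Our graphs show that this exponential saving does not extend to the problem itself.

**Theorem 3.3 (Approximate matching at any arity).** For every $D\ge1$ there are bipartite graphs of maximum degree $O(D^2)$ and equal order $n$ whose matching numbers differ by at least $n/(52D)$, and on which every network with $D$ ordinary layers, of any arity, has the same output.

*Proof sketch.* Take covers of large girth of the graphs in Theorem 3.1. In a tree, aggregating over a new vertex amounts to counting labeled paths that leave the subtree spanned by the old vertices. These counts are linear, so the shield controls them. See Appendix B.4.

These covers are at least doubly exponential in $D$. The theorem concerns networks that must generalize to graphs of all sizes, and for those it is nearly tight.

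**Proposition 3.4 (Upper bound).** On bipartite graphs of maximum degree $\Delta\ge2$, a network of arity 2 with $O(\varepsilon^{-1}\log\Delta)$ ordinary layers approximates $\nu$ within $\varepsilon n$.

Comparable rates are known for first-order methods [3]. Appendix B.5 gives a direct proof in our model. With degree bound $\Theta(\varepsilon^{-2})$, the required depth thus lies between $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log\varepsilon^{-1})$. This holds at every arity $B\ge2$, and also for solver networks.

## 4 Depth of Maximum Flow

Large capacities allow a linear lower bound at every arity.

**Theorem 4.1 (Max Flow at any arity).** Let $B\ge2$. A network of arity $B$ that computes the maximum flow value needs $\Omega\big(n/(B^3\log^2B)\big)$ ordinary layers, even on acyclic graphs with $O(n)$-bit integer capacities. Depth $O(n)$ suffices at arity 2.

*Proof sketch.* A minimum cut can evaluate a monotone circuit. We let it evaluate a long product of invertible matrices over $\mathbb F_2$, chosen so that a few gate values on one side of a matrix reveal nothing about a few on the other side. Each layer then advances through only $O(B)$ matrices. See Appendix C.

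For unrestricted precision, the Max Flow entry of [1, Table 1] is therefore $\Theta(n)$, and it stays so at every larger fixed arity.

## 5 Related Work

Loukas [4] derived depth and width bounds for message passing from distributed computing. For higher arity, Fürer [5] proved a linear bound on the iteration number of the Weisfeiler–Leman algorithm. Grohe, Lichter and Neuen [6] obtained bounds that survive an increase in dimension, and Curticapean, Liu, Neuen and Seppelt [7] proved the tight bound $\Omega(n^{k-1})$ in dimension $k$. These results concern distinguishing structures built from parity constraints, in the style of Cai, Fürer and Immerman [8]. Theorem 4.1 combines the layered parity idea of [6] with the geometrically decreasing capacities of Goldschlager, Shaw and Staples [9]. Its upper bound follows from the known invariance of maximum flow under color refinement [10].

Interior-point methods solve bipartite matching in $\tilde O(\sqrt m)$ iterations [11]. Later work reached $\tilde O(m^{3/7})$ iterations [12], $\tilde O(\sqrt n)$ with leverage scores [13], and $m^{1/3+o(1)}$ with a nonlinear subroutine [14]. Qian, Chételat and Morris [15] simulated interior-point methods by message passing. Iteration lower bounds such as [16, 17] treat particular families of path-following methods on linear programs that are not matching problems. We know of no earlier polynomial bound for unweighted matching that allows arbitrary nonlinear processing between solves. Anonymity is essential: once vertices carry distinct field elements, the criterion of Chatterjee, Ghosh, Gurjar, Raj and Thierauf decides perfect matching by one rank computation (see [18]).

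The closest construction to ours is that of Behnezhad, Roghani and Rubinstein [19]. They alternate dense and sparse levels, with a few dummy vertices, to hide a matching from local sampling. We borrow this outline. Their hiding is statistical, whereas an exact solver detects arbitrarily weak signals, so we need exact cancellation. Revealing one level per round is also the principle behind oracle lower bounds for parallel convex optimization [20] and matroid intersection [21].

## 6 Conclusion

We have shown that anonymous methods need polynomially many linear solves for bipartite matching. Higher arity gives essentially no saving in depth for size-independent approximation of matching, or for exact maximum flow. The optimal exponent for solver networks remains open, as does the question of whether some fixed arity decides perfect matching in polylogarithmic depth.

# Appendix

Appendix A proves the shield criterion. Appendix B contains the construction for matching and the proofs for Section 3. Appendix C treats maximum flow.

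## A Solver Networks and Shields

Fix a shield of length $h$. By (S1) and (S3), $\ell_t$ is a function of $\ell_{t+1}$. In either graph, define the type of a pair by

$$
\tau_t(u,v)=\big(\ell_t(u),\ \ell_t(v),\ [u=v],\ [uv\in E]\big).
$$

**Lemma A.1.** Let $t\le h$, let $\alpha$ be a real function of types, and let $g\in W_t$. The vector $u\mapsto\sum_v\alpha(\tau_t(u,v))g(v)$ is the same in both graphs and lies in $W_t$.

*Proof.* The matrix $\alpha(\tau_t(u,v))$ is a linear combination of matrices $PXQ$, with the same coefficients in both graphs. Here $P,Q$ are diagonal indicators of label classes, and $X$ is the identity, the all-ones matrix or the adjacency matrix. Apply (S1) and (S2). ∎

For $t<h$, call an array on pairs *$t$-admissible* if it is a finite sum of terms

$$
\alpha(\tau_t(u,v))\,g(u)\quad\text{and}\quad\alpha(\tau_t(u,v))\,g(v),\qquad g\in W_{t+1},
$$

with the same expression used in both graphs.

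**Lemma A.2.** The $t$-admissible arrays are closed under transposition and under multiplication by functions of $\tau_t$. They are functions of $\tau_{t+2}$. Their row sums agree in the two graphs and lie in $W_{t+1}$.

*Proof.* The first two claims follow from the definition and (S3). A term of the first kind has row sum $g(u)\sum_v\alpha(\tau_t(u,v))$. By Lemma A.1 the second factor is a common element of $W_t$, hence a function of $\ell_{t+1}$. So the product lies in $W_{t+1}$. For a term of the second kind, apply Lemma A.1 at index $t+1$. ∎

**Proof of Theorem 2.1.** Say that the features have *stage $t$* if the global features agree, the vertex features are a function of $\ell_t$, and the pair features are a function of $\tau_t$, with the same functions in both graphs. The input has stage 1.

An ordinary layer takes stage $t$ to stage $t+1$. Indeed, by Lemma A.1 and (S3), the number of $v$ with a given value of $\tau_t(u,v)$ is a common function of $\ell_{t+1}(u)$.

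Now consider a solver layer applied at stage $t$. We claim that each channel of $K^jY$ has a $t$-admissible pair part, a common vertex part in $W_{t+1}$, and a common global part. This holds for $j=0$. By Lemma A.2 and (S1), each line in the definition of $K$ preserves it. The new features therefore have stage $t+2$.

After $D$ layers the features have stage at most $2D+1$, so the outputs agree. ∎

## B Bipartite Matching: Proofs and Analysis

### B.1 The Construction

Fix $h\ge1$, and put $k=6h+1$ and $\mu=5k+1$. Thus $k$ is odd and $\mu$ is even. We first define two symmetric nonnegative integer matrices $M,M'$, whose indices we call *hubs*.

Each level $t=1,\dots,h$ has its own hubs

$$
a_1,\dots,a_k,\qquad b_0,\dots,b_k,\qquad c,\ d,\qquad f_1,\dots,f_k.
$$

Level $h+1$ has only $a_1,\dots,a_k$ and $f_1,\dots,f_k$. In total there are $H=18h^2+18h+2$ hubs. Let $n_t$ be the number of hubs in levels $t$ and later.

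Identify a hub with its indicator vector. On each level $t\le h$, define

$$
z=\mu(b_0+\dots+b_k)-2c+d,\qquad w=c+2d,\qquad r_i=b_i+\tfrac\mu2\,c.
$$

Let $U_t=\{b_0,\dots,b_k,c,d\}$ be the support of $z$. We have

$$
\langle z,w\rangle=\langle z,r_i\rangle=0,\qquad \langle w,\mathbf 1\rangle=3,\qquad \sigma:=\langle z,\mathbf 1\rangle=5k^2+6k.
$$

Set

$$
\rho=1+\tfrac\mu2,\qquad \Delta=\sigma+\rho+6h,\qquad \lambda_t=\Delta-6t-k\mu-1,
$$

$$
X_t=\tfrac{5k^2+1}{2}-2n_t-2k(h-t).
$$

Then $\Delta\le7k^2$ and $\lambda_t=\frac32\mu-1+6(h-t)>0$. Also $0<42h^2-8h-1\le X_t\le3k^2$. Write $X_t=\sum_{j=1}^kx_{tj}$ with integers $0\le x_{tj}\le3k$.

The matrices agree except within level $h+1$. Their entries are given by four rules, and unspecified entries are zero.

1. **Between levels.** Let $x$ be in level $s$ and $y$ in level $t>s$. The entry is $2w(x)+z(x)$ if $t=s+1$ and $y$ is an $a$-hub, and $2w(x)$ otherwise. Both values are nonnegative.

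2. **Within level $t\le h$.** The entry is $2w(x)+2w(y)+N_t(x,y)$, for a symmetric matrix $N_t$. On $U_t\times U_t$, $N_t$ equals $\lambda_tI$. Restricted to $U_t$, its column $a_i$ is $r_i+2(h-t)w$, and its column $f_j$ is $x_{tj}w+[j=1]r_0$. Its entries between $f$-hubs are set in rule 4.

3. **Within level $h+1$.** Set $M(a_i,a_i)=\rho$ and $M'(a_i,f_1)=\rho$ for all $i$.

4. **Filling the $f$-rows.** In each level of each matrix, let $\delta_j$ be $\Delta$ minus the current row sum of $f_j$. Give $(f_i,f_j)$ the entry $\lfloor\delta_i\delta_j/\sum_l\delta_l\rfloor$. Each $f$-row now falls short of $\Delta$ by less than $k$. Add the shortfall to its diagonal entry.

Before rule 4, an $f$-row sums to at most $13k$ in a level $t\le h$, and to at most $6h+k\rho$ in the last level. Both bounds are at most $\Delta/2$. Hence $\delta_j\in[\Delta/2,\Delta]$, and rule 4 produces entries between $1$ and $15k$. All other entries are also at most $15k$.

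**Lemma B.1.** In both matrices every row sums to $\Delta$, except that the $a$-rows of level 1 sum to $\Delta-\sigma$.

*Proof.* For a hub $x$ in level $t\le h$, the contributions other than $N_t$ total

$$
6t+2n_tw(x)+kz(x)+\sigma\,[x\text{ is an $a$-hub and }t>1].
$$

Adding $N_t$ gives these row sums:

$$
\begin{aligned}
a_i&:\quad 6t+\sigma[t>1]+\rho+6(h-t),\\
b_i&:\quad 6t+k\mu+\lambda_t+1,\\
c&:\quad 6t+2n_t-2k+\lambda_t+(k+1)\mu/2+2k(h-t)+X_t,\\
d&:\quad 6t+4n_t+k+\lambda_t+4k(h-t)+2X_t.
\end{aligned}
$$

The first is as claimed. Each of the other three equals $6t+\lambda_t+5k^2+k+1=\Delta$. The $a$-rows of the last level sum to $6h+\sigma+\rho=\Delta$, and rule 4 handles the $f$-rows. ∎

Put $q=15k$. Each side of $G$ has a vertex $(x,i)$ for every hub $x$ and every $0\le i<q$. Join $(x,i)$ on the left to $(y,j)$ on the right when

$$
(i+j)\bmod q<M(x,y).
$$

Define $G'$ from $M'$ in the same way. Every copy of $x$ has exactly $M(x,y)$ neighbors among the copies of $y$ in $G$, and $M'(x,y)$ in $G'$. Both graphs have $n=2qH=O(h^3)$ vertices and maximum degree $\Delta=O(h^2)$.

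**Lemma B.2.** We have $\nu(G)=n/2$ and $\nu(G')\le n/2-n/(26h)$.

*Proof.* Let $\pi$ exchange $a_i$ and $b_i$ for $1\le i\le k$ in each level $t\le h$, and fix all other hubs. Then $M(x,\pi(x))>0$ for every $x$, because the fixed hubs have positive diagonal entries. A positive entry contains a perfect matching between the corresponding copies. So $G$ has a perfect matching.

In $M'$, the $k(h+1)$ $a$-hubs are adjacent only to the sets $U_t$ and to the hub $f_1$ of the last level. These are $(k+3)h+1$ hubs, fewer by $k-3h-1=3h$. Every matching of $G'$ therefore misses at least $3hq$ left vertices. Since $H\le38h^2$, we have $3hq\ge n/(26h)$. ∎

### B.2 Proof of Theorem 3.1: The Shield

For $t\le h$, call a hub *hidden at stage $t$* if it lies in $U_t$ or in a level after $t$. At stage $h+1$, the hidden hubs are those of the last level. Let $\ell_t$ give all hidden hubs one common label, and every other hub a label of its own.

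Let $W_t$ be the space of functions $g$ on hubs for which there is a number $\gamma$ such that

$$
g=\gamma\ \text{ on all levels after }t,\qquad \sum_{x\in U_t}z(x)\big(g(x)-\gamma\big)=0.
$$

**Lemma B.3.** These labelings and spaces satisfy (S1)–(S3), with $M,M'$ in place of $A,A'$.

*Proof.* Clearly $\mathbf 1\in W_t$. Membership in $W_t$ depends only on the values at hidden hubs, where a function of $\ell_t$ is constant. This gives (S1). The hubs hidden at stage $t+1$ lie in levels after $t$, which gives (S3).

For (S2), Lemma B.1 shows that $M\mathbf 1=M'\mathbf 1\in W_t$, since the exceptional rows are never hidden. We may therefore assume $\gamma=0$. Writing $g_s$ for the restriction of $g$ to level $s$, this means that $g_s=0$ for $s>t$ and $\langle z,g_t\rangle=0$. In particular $g$ vanishes on the last level, so $Mg=M'g$.

Put $\gamma'=2\sum_{s\le t}\langle w,g_s\rangle$. For $y$ in a level after $t$, rule 1 gives

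$$
(Mg)(y)=\gamma'+\langle z,g_t\rangle\,[y\text{ is an $a$-hub of level }t+1]=\gamma'.
$$

For $y\in U_t$, rules 1 and 2 give

$$
(Mg)(y)-\gamma'=2w(y)\langle\mathbf 1,g_t\rangle+(N_tg_t)(y).
$$

Every column of $N_t$ outside $U_t$ is orthogonal to $z$, so $N_tz=\lambda_tz$. Consequently

$$
\sum_{y\in U_t}z(y)\big((Mg)(y)-\gamma'\big)
=2\langle z,w\rangle\langle\mathbf 1,g_t\rangle+\lambda_t\langle z,g_t\rangle=0.
$$

Thus $Mg\in W_t$. ∎

Label a vertex of $G$ or $G'$ by its side and the label of its hub. Use the space of functions given by some $g_L\in W_t$ on the left and some $g_R\in W_t$ on the right. Adjacency acts on it by $(g_L,g_R)\mapsto(Mg_R,Mg_L)$. This is a shield of length $h$. Taking $h=2D$ and applying Theorem 2.1 and Lemma B.2 proves the first part of Theorem 3.1.

### B.3 Proof of Theorem 3.1: Few Edges

Take $h=4D$ and one copy of each hub on each side. Join left $x$ to right $y$ by $M(x,y)$ internally disjoint paths of length three, and likewise for $M'$. The graphs have at most $3H\Delta=O(D^4)$ edges.

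A perfect matching uses either the middle edge of a path or both outer edges. It therefore exists exactly when the positive entries of the matrix contain a permutation. By the proof of Lemma B.2, this holds for $M$ and fails for $M'$.

The two graphs have equally many paths within the last level. Identify these paths arbitrarily, to obtain a common vertex set. For odd $t$, label a hub by its side and $\ell_t$. Label an internal vertex of an $x$–$y$ path by its position and $(\ell_t(x),\ell_t(y))$.

For odd $t<h$, take the space of functions that lie in $W_{t+1}$ on the hubs of each side and, at each of the two internal positions, are sums of terms

$$
\alpha(\ell_t(x),\ell_t(y))\,g(x)\quad\text{and}\quad\alpha(\ell_t(x),\ell_t(y))\,g(y),\qquad g\in W_{t+1}.
$$

Property (S1) is immediate, and these functions depend only on the labels with index $t+2$. Moving values from hubs to paths, or along paths, preserves their form. Summing path values at a hub gives an element of $W_{t+1}$, exactly as in Lemma A.2. The result is the same in both graphs, because the functions are constant at each position of the identified paths and the last-level blocks have equal row sums.

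The odd indices thus form a shield of length $h/2=2D$. Theorem 2.1 completes the proof. ∎

### B.4 Proof of Theorem 3.3: Arbitrary Arity

A graph has *tree-depth* at most $D$ if its vertices can be arranged in a rooted forest with at most $D$ levels so that every edge joins an ancestor to a descendant. Such a graph has no path on $2^D$ vertices.

We use Grohe's theorem [22]: two vertex-colored graphs satisfy the same sentences of counting logic of quantifier rank at most $D$ if and only if they receive equally many homomorphisms from every vertex-colored graph of tree-depth at most $D$.

By induction, the feature of a tuple after $r$ ordinary layers is determined by the counting formulas of rank $r$ that it satisfies. It therefore suffices to compare these homomorphism counts.

Take $G,G'$ from Appendix B.1 with $h=2D$. Choose finite covers $\tilde G,\tilde G'$ of girth greater than $2^D$. They exist because free groups are residually finite. By taking disjoint copies, give them the same number of sheets. Perfect matchings and violations of Hall's condition lift, so the relative gap of Lemma B.2 is preserved. Vertices of covers inherit the labels $\ell_t$.

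**Counting paths.** Let $t<h$, and let $c_1,\dots,c_r$ be values of $\ell_t$. In $G$ or $G'$, let $Y_{c_1\dots c_r}[u,v]$ count the non-backtracking walks $u,v_1,\dots,v_r$ with $v_1=v$ and $\ell_t(v_i)=c_i$. Then $Y_{c_1}$ is a function of $\tau_t$, and

$$
Y_{c_1\dots c_r}[u,v]=Y_{c_1}[u,v]\Big(\sum_{v'}Y_{c_2\dots c_r}[v,v']-Y_{c_2\dots c_r}[v,u]\Big).
$$

By Lemma A.2 all these arrays are $t$-admissible. Their values on edges, and their row sums, are therefore common functions of the labels $\ell_{t+2}$. In the universal covers, which are forests, the same numbers count paths.

For a nonempty tuple in one of these trees, its *$t$-hull* is the smallest subtree containing it, with the tuple marked and the vertices labeled by $\ell_t$. A further vertex either lies in the hull or ends a unique path that leaves the hull at some vertex $u$. The number of such paths with given labels is the row sum at $u$, minus the entries of the hull edges at $u$. This proves:

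$(*)$ The $(t+2)$-hull of a tuple determines the number of its one-vertex extensions with any given $t$-hull, by the same rule for both graphs.

**Counting homomorphisms.** Let $F$ be connected, with a rooted tree witnessing tree-depth at most $D$. Consider a vertex at depth $j$, where the root has depth 1. Fix images of this vertex and its ancestors in a covering tree. We claim that the number of ways to map its proper descendants, respecting their colors and incident edges, depends only on the $(2(D-j)+1)$-hull of these images. Counts are taken in $\mathbb N\cup\{\infty\}$, with $0\cdot\infty=0$.

For a leaf the number is 1. Otherwise it is a product, over the children, of a sum over the image of the child. By induction each summand depends only on the $(2(D-j)-1)$-hull of the extended tuple. The claim follows from $(*)$.

Every cycle of $F$ is shorter than the girth of $\tilde G$ and $\tilde G'$. A homomorphism into either graph therefore lifts uniquely to the universal cover, once the image of the root is lifted. So the number of homomorphisms sending the root to $u$ is a common function of $\ell_{2D-1}(u)$. Each label occurs equally often in the two covers, so the totals agree. For disconnected $F$, multiply over the components. ∎

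### B.5 Proof of Proposition 3.4: The Upper Bound

Let $\chi_t$ be the coloring after $t$ rounds of color refinement, starting from the sides. A network of depth $O(r)$ computes the histogram of $\chi_r$. It suffices to show that equal histograms imply

$$
\nu(G')\ge\nu(G)-O(n\log\Delta/r).
$$

Fix a maximum matching of $G$. Group the edges by the $\chi_t$-colors of their ends, and let $x_t(e)$ be the fraction of matching edges in the group of $e$. Let $m_t(u)\le1$ be the fraction of matched vertices in the $\chi_t$-class of $u$. For $t<r$, put

$$
y_t(u)=\sum_{e\ni u}x_t(e),\qquad \xi_t=y_t-m_{t+1}.
$$

Then $\xi_t$ is a function of $\chi_{t+1}$ with mean zero on every $\chi_t$-class. For a uniformly random vertex, the $\xi_t$ are thus martingale differences.

Let $\Phi_t=\sum_ex_t(e)\log x_t(e)$. Convexity gives $-O(n\log\Delta)\le\Phi_t\le0$. Write $\kappa(a,b)=a\log(a/b)-a+b$. Since $x_t$ is an average of $x_{t+1}$,

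$$
\Phi_{t+1}-\Phi_t=\sum_e\kappa\big(x_{t+1}(e),x_t(e)\big)
\ge\frac12\sum_u\kappa\big(m_{t+1}(u),y_t(u)\big).
$$

The last step is the log-sum inequality, applied to the edges at each $\chi_{t+1}$-class. For $a\le1$ we have

$$
\kappa(a,b)\ge(\sqrt a-\sqrt b)^2\ge\tfrac16\min\{|a-b|^2,|a-b|\}.
$$

Hence $\Lambda:=\sum_{t<r}\mathbb E\min\{\xi_t^2,|\xi_t|\}=O(\log\Delta)$.

Split $\xi_t$ according to whether $|\xi_t|\le1$, and center both parts conditionally on $\chi_t$. Orthogonality for the small parts and the triangle inequality for the large parts give

$$
\mathbb E\Big|\sum_{t<r}\xi_t\Big|\le\sqrt\Lambda+2\Lambda.
$$

Transfer the weights $\frac1r\sum_{t<r}x_t$ to $G'$ through the colors. The load at a vertex is a function of $\chi_r$, and is at most $1+\frac1r|\sum_t\xi_t|$. Because the histograms agree, the total weight is $\nu(G)$ and the total overload is $O(n\log\Delta/r)$. Removing the overload leaves a fractional matching. Integrality of the bipartite matching polytope finishes the proof. ∎

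## C Maximum Flow: Proof of Theorem 4.1

**The circuit.** Fix a depth $D\ge1$ and put $R=2BD+1$. Phase 0 of a circuit over $\mathbb F_2$ consists of $N$ input gates. Phase $j=1,\dots,R$ multiplies the previous outputs by an invertible matrix $P_{j\bmod B}$. It uses at most $N^2$ gates, each a linear function of two distinct gates from this phase or from the outputs of the previous one. Every gate $g$ computes a linear form $g(x)$ of the input.

**Lemma C.1.** For some $N=O(B\log B)$, the matrices can be chosen so that the following holds for every $j$. Take at most $2B$ gates from phases $j-B+1,\dots,j-1$, and at most $2B$ gates from phases $j+1,\dots,j+B-1$. Then the spans of the two sets intersect only in zero.

*Proof.* Choose the $B$ matrices independently and uniformly. A sum of earlier gates is a form $\alpha$ in the input of phase $j$. A sum of later gates is a form $\beta$ in its output. Neither depends on $P_{j\bmod B}$. If both are nonzero, then $\beta\circ P_{j\bmod B}=\alpha$ with probability $1/(2^N-1)$. By periodicity there are at most $B(BN^2)^{4B}$ cases, so a union bound suffices. ∎

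Consequently, for any inputs $x_1,x_2$, some input agrees with $x_1$ on the first set of gates and with $x_2$ on the second.

**The flow instances.** Give each gate $g$ two OR nodes $(g;y)$, for $y\in\mathbb F_2$. If $g=\phi(g',g'')$, also give it four AND nodes $(g;y',y'')$. Such a node has edges from $(g';y')$ and $(g'';y'')$, and an edge to $(g;\phi(y',y''))$. The source has an edge to $(g;0)$ for each input gate.

Order the groups of two OR nodes and of four AND nodes topologically. Give them weights $\dots,16^3,16^2,16$. Every edge entering a node of weight $\omega$ has capacity $2\omega$. The node also has an edge to the sink, of capacity $\omega$ for OR and $3\omega$ for AND.

Let $o$ be an output gate of phase $R$. Obtain $G$ by adding 1 to the sink capacity of $(o;0)$, and $G'$ by adding 1 to that of $(o;1)$. The instances have $n=O(DB^3\log^2B)$ nodes and $O(n)$-bit capacities.

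Suppose a node of weight $\omega$ has $i$ in-neighbors on the source side of a cut. Moving it from the sink side to the source side changes the capacity by

$$
-2\omega i+\theta\omega+\eta,
$$

where $\theta=1$ for OR and $\theta=3$ for AND. The term $\eta$ accounts for its other outgoing edges and the added unit, so $0\le\eta\le\frac8{15}\omega+1<\omega$.

In a minimum cut, every node is therefore on the source side exactly when its OR or AND condition holds. The cut evaluates the circuit on input 0, and is the same set in both instances. It contains $(o;0)$ but not $(o;1)$, so the maximum flow values differ by 1.

**Indistinguishability.** An input $x$ shifts the nodes by

$$
(g;y)+x=(g;\,y+g(x)),\qquad (g;y',y'')+x=(g;\,y'+g'(x),\,y''+g''(x)).
$$

Shifts preserve the edges and capacities between gate nodes. Put the source and sink in phase 0, fixed by all shifts. Choose $x^*$ with $o(x^*)=1$, which is possible because the matrices are invertible.

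A *cluster* of a tuple is a maximal set of entries whose phases fill an interval of integers. For $r\le D$, call tuples $\bar u$ in $G$ and $\bar u'$ in $G'$ *$r$-related* if:

- on each cluster, $\bar u'$ is obtained from $\bar u$ by a single shift;
- $u_i'=u_i$ in phases at most $rB$, and $u_i'=u_i+x^*$ in phases at least $R-rB$.

Related tuples have equal input features. The relation is preserved by deleting entries, reordering entries and decreasing $r$.

Suppose the tuples are $r$-related, with $r\ge1$ and length less than $B$. For each phase $j$ we choose a shift $x_j$ such that $(\bar u,v)$ and $(\bar u',v+x_j)$ are $(r-1)$-related for all $v$ in phase $j$. The cluster of $v$ spans at most $B$ phases, and there are three cases.

- If $j\le(r-1)B$, all old entries of this cluster are unshifted. Take $x_j=0$.
- If $j\ge R-(r-1)B$, take $x_j=x^*$, for the symmetric reason.
- Otherwise the cluster contains at most two old clusters. With none, take any shift, and with one, take its shift. With two, they lie on opposite sides of phase $j$, and Lemma C.1 gives a shift agreeing with both.

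Together these shifts define a bijection of the nodes. By induction, $r$-related tuples have equal features after $r$ layers. The empty tuples are $D$-related, so every network of arity $B$ and depth $D$ has the same output on $G$ and $G'$.

**The upper bound.** A network of arity 2 computes $2n$ rounds of color refinement in $O(n)$ layers, with the capacities in both directions as pair labels. If two instances have the same histogram, the coloring is stable on their disjoint union. Average a maximum flow of one instance over the edges with the same label and endpoint colors, and transfer it to the other. Stability preserves flow conservation, the capacity constraints and the value. The histogram therefore determines the maximum flow value. ∎
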